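\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On Extremal Pseudospectral Concentration for Isotropic Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\epsilon$-pseudospectrum of a matrix is often pictured by plotting the eigenvalues of random perturbations of norm $\epsilon$. Gai and Shi studied the concentration of these eigenvalues under rank-$1$ sampling for normal and triangular Toeplitz matrices. We identify the extremal cases among all complex $d\times d$ matrices. Suppose that the perturbation has norm at most $\epsilon$, rank at most $r<d$, and a law invariant under left and right unitary multiplication. For $\sqrt{r/d}\le t<1$, we find the exact maximum of the expected number of eigenvalues outside the $t\epsilon$-pseudospectrum. It is attained at scalar matrices, and equals $(1-t^2)^{d-1}$ when $r=1$. Consequently, for every matrix, at least $e^{(t\sqrt d-\sqrt r)^2}/(2r)$ such samples are needed to leave the $t\epsilon$-pseudospectrum with probability $1/2$. In the other direction, for the perturbation $\epsilon uv^\dagger$ with independent uniform complex unit vectors, the level reached always stochastically dominates $\epsilon|u_1v_1|$, which has order $\epsilon/d$. Large multiples of a Jordan block attain this bound in the limit. Finally, for complex Ginibre perturbations, scalar matrices maximize the expected count at every level and in every dimension.
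\end{abstract}

\section{Introduction}

The response of a nonnormal matrix $A\in\CC^{d\times d}$ to perturbations is recorded by its pseudospectra
\[
\sigma_\epsilon(A)=\bigcup_{\|E\|\le1}\sigma(A+\epsilon E)=\{z\in\CC: s_d(zI-A)\le\epsilon\},
\]
where $s_1\ge\dots\ge s_d$ denote singular values and $\|\cdot\|$ is the spectral norm~\cite{TE}. Evaluating $s_d(zI-A)$ on a grid is expensive. A cheap substitute, the ``poor man's'' method of~\cite[Section 39]{TE}, superimposes the spectra of $A+\epsilon E$ for several random $E$ of norm one. The first two choices below are standard, the second going back to Riedel~\cite{Riedel}. The third extends the second to higher rank.

\begin{tcolorbox}
\begin{itemize}
\item[1.] \textbf{Full-rank sampling:} $E=G/\|G\|$, where $G$ is a Ginibre matrix, that is, has independent $\mathcal{CN}(0,1)$ entries.
\item[2.] \textbf{Rank-$1$ sampling:} $E=uv^\dagger$, where $u,v$ are independent and uniform on the unit sphere of $\CC^d$.
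\item[3.] \textbf{Rank-$r$ sampling:} $E=UV^\dagger$, where $U,V$ are independent Haar-distributed $d\times r$ matrices with orthonormal columns.
\end{itemize}
\end{tcolorbox}

Gai and Shi~\cite{GS} observed that the eigenvalues produced by rank-$1$ sampling concentrate as $d$ grows. They distinguish a \emph{regular} regime, modelled on scalar matrices, from a \emph{singular} regime, modelled on Jordan blocks. They state bounds of order $d^{-1/2}$ for normal and for upper triangular Toeplitz matrices, and propose a quantitative theory for low-rank and full-rank sampling as future work. We ask how strong a concentration bound can be if it is to hold for \emph{every} matrix. For rank-$1$ sampling, their two model examples turn out to be the two extreme cases.

\subsection{Random perturbations: isotropy and the attained level}

Call a random matrix $E$ \emph{isotropic} if $W_1EW_2$ has the law of $E$ for all unitary $W_1,W_2$. The three schemes above are isotropic. So is the sum of independent rank-$1$ samples suggested in~\cite[Section 6]{GS}, and it remains isotropic after division by its norm.

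The Euclidean displacement of the eigenvalues admits no bound that is uniform in $A$. We therefore measure their position by the pseudospectra of $A$ itself. For a perturbation $P$ and a level $\eta>0$, define
\[
N_\eta(A,P)=\#\{\lambda\in\sigma(A+P):\lambda\notin\sigma_\eta(A)\},\qquad
\Lambda(A,P)=\max_{\lambda\in\sigma(A+P)}s_d(\lambda I-A),
\]
counting eigenvalues with algebraic multiplicity. The \emph{attained level} $\Lambda(A,P)$ is the level of the smallest pseudospectrum of $A$ containing $\sigma(A+P)$. It is at most $\|P\|$, and it exceeds $\eta$ exactly when $N_\eta(A,P)\ge1$. For normal $A$ it is the largest distance from a perturbed eigenvalue to $\sigma(A)$, which is the radius studied in~\cite[Section 3]{GS}.

\subsection{Two extremal phenomena in rank-1 sampling}

\subsubsection{The regular extreme}

If $A$ is scalar and $d\ge2$, then $\Lambda(A,\epsilon uv^\dagger)=\epsilon|v^\dagger u|$. This has order $\epsilon/\sqrt d$, and exceeds $t\epsilon$ with probability $(1-t^2)^{d-1}$. For a general matrix all $d$ eigenvalues can move, and the pseudospectral boundary can be arbitrarily long. A union bound over that boundary loses a factor depending on $\|A\|/\epsilon$. We show that for $t\ge d^{-1/2}$ there is no loss at all.

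\subsubsection{The singular extreme}

If $A$ is a large multiple of a nilpotent Jordan block, only the bottom-left entry of the perturbation matters to leading order. This is the corner mechanism emphasized in~\cite[Section 1.3]{GS}. The attained level is then close to $\epsilon|u_dv_1|$, of order $\epsilon/d$. We show that no matrix has a smaller attained level in distribution. Together, the two results say that every $A\in\CC^{d\times d}$ satisfies
\begin{equation}\label{eq:sandwich}
\PP\big(|u_1v_1|>t\big)\ \le\ \PP\big(\Lambda(A,\epsilon uv^\dagger)>t\epsilon\big)\ \le\ \PP\big(|v^\dagger u|>t\big).
\end{equation}
The left inequality holds for all $t>0$ and the right one for $t\ge d^{-1/2}$. Neither can be improved.

Earlier work on eigenvalue location for general $A$ is mainly asymptotic and concerns full-rank noise. Bordenave and Capitaine~\cite{BC} exclude eigenvalues outside a limiting support for i.i.d.\ noise. Their hypotheses include bounded $\|A\|$ and convergence of the singular value distributions of $zI-A$. Outliers and spectral boundaries for isotropic noise in the limit $d\to\infty$ are studied in~\cite{BGR,HYZ,BP}, and Jordan blocks in~\cite{DH}. The closest exact comparison known to us is \'Sniady's theorem~\cite{Sniady}, that the singular values of $A+G$ increase stochastically with those of $A$. Banks, Kulkarni, Mukherjee and Srivastava~\cite{BKMS} use it to bound the pseudospectra of $A+G$ for all $A$. Our inequalities instead locate the perturbed eigenvalues among the pseudospectra of $A$. They hold in fixed dimension and do not involve $\|A\|$.

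\subsection{A key observation: one slope controls the whole plane}

For $x\in(0,\infty)^d$, put $D_x=\diag(\sqrt{x_1},\dots,\sqrt{x_d})$ and
\begin{equation}\label{eq:Psi}
\Psi_E(x)=\EE\log|\det(I-D_xE)|^2 .
\end{equation}
This function does not involve $A$. We prove that if $E$ is isotropic and bounded, and $x_j\partial_j\Psi_E\le c$ on the cube $(0,t^{-2})^d$, then $\EE N_t(A,E)\le cd$ for every $A$. The factor $d$ is the degree of $\det(zI-A)$. As in Spijker's lemma~\cite{Spijker}, a degree takes the place of any geometric information.

For rank-$1$ sampling the slope is easy to find. Averaging over $u$ gives
\[
\Psi_E(x)=\EE\,\phi\Big(\sum_jx_j|v_j|^2\Big),\qquad \phi(s)=\EE\log^+(s|u_1|^2),\qquad \phi'(s)=\frac1s\Big(1-\frac1s\Big)_+^{d-1}.
\]
Since $\phi'$ is nondecreasing on $(0,d]$, for $d^{-1/2}\le t<1$ the slope is largest at the corner of the cube. There it equals $(1-t^2)^{d-1}/d$, which gives the right half of~\eqref{eq:sandwich}. For higher rank, most of the work lies in showing that the corner is still the maximizer.

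\subsection{Overview of contributions and organization}

For $1\le r<n$ and $0<t<1$, set
\begin{equation}\label{eq:B}
\cB_{n,r}(t)=(1-t^2)^{n-r}\sum_{j=0}^{r-1}(r-j)\binom{n-r+j-1}{j}t^{2j}.
\end{equation}

\begin{itemize}
\item[(\textbf{I})] Let $r<d$ and $\sqrt{r/d}\le t<1$. The maximum of $\EE N_{t\epsilon}(A,\epsilon E)$, over all $A$ and all isotropic $E$ of rank at most $r$ and norm at most one, is exactly $\cB_{d,r}(t)$ (Theorem~\ref{thm:main}). This gives a lower bound on the number of samples that holds for each individual matrix (Corollary~\ref{cor:samples}). It also gives the optimal uniform radius for normal matrices, at failure probabilities up to $1/e$ (Corollary~\ref{cor:normal}).
\item[(\textbf{II})] Under rank-$1$ sampling, the attained level of every matrix stochastically dominates $\epsilon|u_1v_1|$ (Theorem~\ref{thm:floor}). Scaled Jordan blocks attain this bound in the limit, and their direct sums interpolate between the two extremes (Lemma~\ref{lem:jordan}).
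\item[(\textbf{III})] For Ginibre perturbations, scalar matrices maximize $\EE N_\eta$ for all $d$ and $\eta$ (Theorem~\ref{thm:ginibre}). For fixed $t>1/2$, full-rank sampling exceeds the level $t\epsilon$ with probability exponentially small in $d$, uniformly in $A$ (Corollary~\ref{cor:full}).
\end{itemize}

Section~\ref{sec:prelim} collects standard tools. Sections~\ref{sec:regular} and~\ref{sec:singular} treat the regular and singular extremes. Section~\ref{sec:appl} contains the applications, and Section~\ref{sec:concl} lists open questions. An integral formula is proved in Appendix~\ref{app}. No theorem of~\cite{GS} is used.

\section{Preliminaries}\label{sec:prelim}

\subsection{Pseudospectra and the mean log-determinant}

Since $N_{t\epsilon}(A,\epsilon E)=N_t(A/\epsilon,E)$, we may take $\epsilon=1$ whenever $A$ is arbitrary. The function $z\mapsto s_d(zI-A)$ is $1$-Lipschitz, so $\CC\setminus\sigma_\eta(A)$ is open. By continuity of eigenvalues, $N_\eta(A,P)$ is lower semicontinuous in $P$. We write $R(z)=(zI-A)^{-1}$, and call a random matrix \emph{bounded} if its norm is almost surely at most some constant.

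\begin{lemma}\label{lem:Psi}
Let $E$ be isotropic and bounded. Then
\begin{equation}\label{eq:jensen}
\Psi_E(x)=\EE\sum_{\lambda\in\sigma(D_xE)}\log^+|\lambda|^2 .
\end{equation}
The function $\Psi_E$ is nonnegative, bounded on bounded sets, symmetric, nondecreasing in each variable, and convex in $(\log x_1,\dots,\log x_d)$.
\end{lemma}

\begin{proof}
Replacing $E$ by $e^{i\theta}E$ and averaging over $\theta$ gives~\eqref{eq:jensen} by Jensen's formula. Nonnegativity and boundedness follow. Conjugation by permutation matrices gives symmetry.

For a nonzero polynomial $p$, the average of $\log|p(e^{y_1+i\theta_1},\dots,e^{y_d+i\theta_d})|$ over the angles is convex in $y$; this is the Ronkin function of $p$~\cite{PR}. Apply this to $p(z)=\det(I-\diag(z)E)$ and take expectations. By isotropy the angles may then be dropped, which proves convexity. Finally, a convex function of $\log x_j$ that stays bounded as $x_j\to0$ is nondecreasing.
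\end{proof}

\subsection{Tools from potential theory}

\begin{lemma}[See {\cite[Chapters 2--4]{Ransford}}]\label{lem:pot}\leavevmode
\begin{itemize}
\item[(a)] If $M(z)$ is a holomorphic matrix function, then $\log\|M(z)\|$ is subharmonic. If $p$ is a nonzero polynomial, then $\frac1{4\pi}\Delta\log|p|^2$ is the counting measure of its zeros.
\item[(b)] If a family of subharmonic functions is locally uniformly bounded above, then the upper semicontinuous regularization of its supremum is subharmonic.
\item[(c)] If $h\not\equiv-\infty$ is subharmonic on $\CC$ and $h(z)\le\alpha\log|z|^2+O(1)$ as $z\to\infty$, then the positive measure $\frac1{4\pi}\Delta h$ has total mass at most $\alpha$.
\item[(d)] (Two-constants theorem.) Let $\Omega$ be a domain in the Riemann sphere whose complement contains a disc, and let $\omega$ be its harmonic measure at $z_0\in\Omega$. If $h\le1$ is subharmonic on $\Omega$ and $\limsup h\le0$ at each point of a Borel set $Y\subset\partial\Omega$, then $h(z_0)\le\omega(\partial\Omega\setminus Y)$.
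\end{itemize}
\end{lemma}

\subsection{Truncated unitary and Ginibre matrices}

Let $T_{n,r}$ be the upper-left $r\times r$ block of a Haar unitary matrix of size $n>r$. It is isotropic. For fixed $r$, the matrix $\sqrt n\,T_{n,r}$ converges in law to an $r\times r$ Ginibre matrix as $n\to\infty$.

\begin{lemma}[\.Zyczkowski--Sommers~\cite{ZS}, Kostlan~\cite{Kostlan}; see {\cite[Section 4.7]{HKPV}}]\label{lem:moduli}
The squared moduli of the eigenvalues of $T_{n,r}$ are distributed, as an unordered collection, as independent $\mathrm{Beta}(k,n-r)$ variables, $k=1,\dots,r$. For a $d\times d$ Ginibre matrix the same holds with $\mathrm{Gamma}(k,1)$ variables, $k=1,\dots,d$.
\end{lemma}

Summing the tails of these laws gives
\begin{equation}\label{eq:scalarcount}
\EE N_t(0,T_{n,r})=\cB_{n,r}(t),\qquad
\EE N_\eta(0,G)=\cG_d(\eta):=e^{-\eta^2}\sum_{j=0}^{d-1}(d-j)\frac{\eta^{2j}}{j!}.
\end{equation}
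Each of the $r$ beta tails is at most $\PP(\mathrm{Beta}(r+1,n-r)>t^2)=\PP(\mathrm{Bin}(n,t^2)\le r)$. For $0<\theta\le1$, Markov's inequality bounds this by $\theta^{-r}e^{-nt^2(1-\theta)}\le e^{r(1/\theta-1)-nt^2(1-\theta)}$. Choosing $\theta=\sqrt{r/(nt^2)}$ yields
\begin{equation}\label{eq:chernoff}
\cB_{n,r}(t)\le r\,e^{-(t\sqrt n-\sqrt r)^2}\qquad\text{for } t\ge\sqrt{r/n}.
\end{equation}
By~\eqref{eq:B}, $\cB_{n,d}(\eta/\sqrt n)\to\cG_d(\eta)$ as $n\to\infty$. Hence $\cG_d(\eta)\le d\,e^{-(\eta-\sqrt d)^2}$ for $\eta\ge\sqrt d$.

\section{The regular extreme: scalar matrices}\label{sec:regular}

We first reduce the problem to a slope bound for $\Psi_E$. We then prove that bound for truncated unitary matrices, and transfer it to general isotropic perturbations.

\subsection{A counting inequality}

\begin{lemma}\label{lem:count}
Let $E$ be a bounded isotropic $d\times d$ matrix, and let $t>0$ and $c\ge0$. Suppose that
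\begin{equation}\label{eq:slope}
\Psi_E(x')-\Psi_E(x)\le c\sum_{j=1}^d\log\frac{x_j'}{x_j}\qquad\text{whenever } 0<x_j\le x'_j<t^{-2}\text{ for all }j.
\end{equation}
Then $\EE N_t(A,E)\le cd$ for every $A\in\CC^{d\times d}$.
\end{lemma}

\begin{proof}
On the open orthant $\mathcal O=(2\log t,\infty)^d$, define
\[
f(y)=\Psi_E(e^{-y_1},\dots,e^{-y_d})+c\sum_jy_j .
\]
This function is convex and symmetric by Lemma~\ref{lem:Psi}, and nondecreasing in each variable by~\eqref{eq:slope}. Let $\mathcal L$ be the set of affine functions $\ell(y)=q+\sum_jp_jy_j$ with $\ell\le f$ on $\mathcal O$ and $p_1\ge\dots\ge p_d\ge0$. We claim that
\begin{equation}\label{eq:envelope}
f(y)=\sup_{\ell\in\mathcal L}\ell(y)\qquad\text{if } y\in\mathcal O\text{ and }y_1\ge\dots\ge y_d .
\end{equation}
Indeed, a supporting affine function at $y$ has nonnegative coefficients, because $f$ is nondecreasing. Sort these coefficients in decreasing order. The resulting function still lies below $f$, by symmetry, and its value at $y$ has not decreased.

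Now put $y_j(z)=\log s_j(zI-A)^2$. For $\ell\in\mathcal L$, with $p_{d+1}=0$ and terms with zero coefficient omitted,
\[
\ell(y(z))=q+\sum_{j=1}^d(p_j-p_{j+1})\log\big\|{\textstyle\bigwedge^j}(zI-A)\big\|^2 .
\]
By Lemma~\ref{lem:pot}(a), this is subharmonic on all of $\CC$. Let $\rho(z)=2\log(|z|+\|A\|+2t)$. Then $y_j(z)\le\rho(z)$ and $\rho(z)>2\log t$, so
\[
\ell(y(z))\le f(\rho(z),\dots,\rho(z))\le cd\,\rho(z)+\Psi_E(t^{-2},\dots,t^{-2}).
\]
Let $h$ be the upper semicontinuous regularization of $\sup_{\ell\in\mathcal L}\ell(y(z))$. By Lemma~\ref{lem:pot}(b) and (c), $h$ is subharmonic on $\CC$, and $\frac1{4\pi}\Delta h$ has total mass at most $cd$.

On the open set $\Omega=\CC\setminus\sigma_t(A)$, the supremum equals the continuous function $f(y(z))$ by~\eqref{eq:envelope}. Thus $h=f(y(z))$ there. The squared singular values of $R(z)$ are $e^{-y_j(z)}$, so isotropy gives, for $z\in\Omega$,
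\begin{align*}
\EE\log|\det(zI-A-E)|^2&=\log|\det(zI-A)|^2+\EE\log|\det(I-R(z)E)|^2\\
&=h(z)+(1-c)\log|\det(zI-A)|^2 .
\end{align*}
The last term is harmonic on $\Omega$. By Lemma~\ref{lem:pot}(a) and Fubini's theorem, applying $\frac1{4\pi}\Delta$ to the left side gives the expected eigenvalue counting measure of $A+E$. Therefore $\EE N_t(A,E)=\frac1{4\pi}\Delta h(\Omega)\le cd$.
\end{proof}

\subsection{Slope bounds for truncated unitary matrices}

Fix $1\le r<n$, and write $m=n-r$, $T=T_{n,r}$ and $\Phi=\Psi_T$. Thus $\Phi$ is a function of $r$ variables. Partition $T$ into blocks, with $T_{11}$ of size $1\times1$. For $a_1,\dots,a_r>0$, let $Z'=\diag(\sqrt{a_2},\dots,\sqrt{a_r})$ and define
\[
S=T_{11}+T_{12}(Z'-T_{22})^{-1}T_{21},\qquad F(a_1,\dots,a_r)=\PP(|S|^2>a_1).
\]
When $r=1$, we take $S=T$. Lemma~\ref{lem:Psi}, applied to $T_{22}$, shows that $\log|\det(I-Z'^{-1}T_{22})|$ is integrable. In particular, the inverse above exists almost surely.

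\begin{lemma}\label{lem:formula}
Let $w$ be uniform on the simplex $\{w\in[0,1]^r:\sum_jw_j=1\}$. Put $\beta_j=1-a_j$ and $g_j=\EE[w_j(\beta\cdot w)_+^m]$. Then
\begin{equation}\label{eq:formula}
F=n\binom{n-1}{r-1}\int_1^\infty\frac{K(\tau)}{\tau^{n+1}}\,d\tau,\qquad
K(\tau)=\Big(g_1+(\tau-1)\sum_{j=2}^r\frac{\beta_jg_j}{\tau-\beta_j}\Big)\prod_{j=2}^r(\tau-\beta_j).
\end{equation}
In particular, $F$ is continuous on $(0,\infty)^r$.
\end{lemma}

The proof is in Appendix~\ref{app}. We use the formula to locate the largest slope of $\Phi$.

\begin{lemma}\label{lem:slopes}
The function $\Phi$ is $C^1$. For $0<t<1$, $x\in(0,t^{-2}]^r$ and $1\le j\le r$:
\begin{itemize}
\item[(a)] $0\le x_j\partial_j\Phi(x)\le\cB_{n,r}(t)/r$;
\item[(b)] if $t^2\ge r/n$, then $\partial_j\Phi(x)\le t^2\cB_{n,r}(t)/r$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: The slope is $F$.} With $a_j=1/x_j$, the Schur complement formula gives
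\[
\det(I-D_xT)=(1-\sqrt{x_1}\,S)\det(I-Z'^{-1}T_{22}).
\]
Multiplying the first row of $T$ by a phase multiplies $S$ by that phase, so the law of $S$ is rotation invariant. Hence
\[
\EE\log|1-\sqrt{x_1}\,S|^2=\EE\log^+(x_1|S|^2)=\int_0^{x_1}F(1/s,a_2,\dots,a_r)\,\frac{ds}s .
\]
It follows that
\begin{equation}\label{eq:slopeF}
x_1\partial_1\Phi(x)=F(1/x_1,\dots,1/x_r).
\end{equation}
Since $\Phi$ is symmetric and $F$ is continuous, $\Phi$ is $C^1$. Differentiating~\eqref{eq:jensen} along the diagonal $x_1=\dots=x_r$ and using~\eqref{eq:scalarcount}, we obtain
\begin{equation}\label{eq:corner}
rF(t^2,\dots,t^2)=\cB_{n,r}(t).
\end{equation}

\textbf{Step 2: $F$ is nonincreasing in each variable.} For $a_1$ this is immediate from the definition. By symmetry, it remains to treat $a_2$ when $r\ge2$. For $\beta\ne0$ the derivatives
\[
g_{ij}=\frac{\partial g_i}{\partial\beta_j}=m\,\EE\big[w_iw_j(\beta\cdot w)^{m-1}\mathbf 1_{\beta\cdot w>0}\big]
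\]
exist, and are continuous, symmetric and nonnegative. They satisfy
\begin{equation}\label{eq:ident}
\sum_{j=1}^r\beta_jg_{2j}=mg_2,\qquad g_j-g_2=(\beta_j-\beta_2)g_{2j}\quad(j\ne2).
\end{equation}
The first identity is Euler's relation. For the second, differentiate $w_jw_2(\beta\cdot w)_+^m$ in $w$ in the direction $e_j-e_2$. The derivative has mean $g_2-g_j+(\beta_j-\beta_2)g_{2j}$. This mean is zero, because $w_jw_2$ vanishes at both ends of every maximal segment of the simplex in that direction.

Let $Q(\tau)=\prod_{j\ge3}(\tau-\beta_j)$, which is positive for $\tau\ge1$ and does not depend on $\beta_2$. Then
\[
\frac KQ=(\tau-\beta_2)g_1+(\tau-1)\beta_2g_2+(\tau-1)\sum_{j\ge3}\frac{\beta_j(\tau-\beta_2)g_j}{\tau-\beta_j}.
\]
By~\eqref{eq:ident}, $\partial_{\beta_2}[(\tau-\beta_2)g_j]=-g_2+(\tau-\beta_j)g_{2j}$ for $j\ne2$. Also $\sum_{j\ge3}\beta_j/(\tau-\beta_j)=\tau Q'/Q-(r-2)$. Using Euler's relation in the second line, we find
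\begin{align*}
\frac{\partial_{\beta_2}K}{Q}
&=-g_2+(\tau-\beta_1)g_{12}+(\tau-1)\Big(g_2+\sum_{j\ge2}\beta_jg_{2j}-g_2\sum_{j\ge3}\frac{\beta_j}{\tau-\beta_j}\Big)\\
&=\tau a_1g_{12}-g_2\Big(1-(n-1)(\tau-1)+\tau(\tau-1)\frac{Q'}Q\Big).
\end{align*}
Equivalently,
\[
\frac{\partial_{\beta_2}K}{\tau^{n+1}}=a_1g_{12}\frac{Q(\tau)}{\tau^n}-g_2\,\frac{d}{d\tau}\Big[\frac{(\tau-1)Q(\tau)}{\tau^n}\Big].
\]
The expression in brackets vanishes at $\tau=1$ and at infinity. Since $K$ is a polynomial in $\tau$ of degree at most $r-1$, we may differentiate~\eqref{eq:formula} under the integral sign. This gives
\[
\frac{\partial F}{\partial a_2}=-n\binom{n-1}{r-1}a_1g_{12}\int_1^\infty\frac{Q(\tau)}{\tau^n}\,d\tau\le0 .
\]
Continuity of $F$ takes care of the single excluded point $\beta=0$. Together with~\eqref{eq:slopeF} and~\eqref{eq:corner}, this proves (a).

\textbf{Step 3: Decay in the first variable.} Let $a=t^2\ge r/n$. By~\eqref{eq:slopeF}, $\partial_1\Phi=a_1F(a_1,\dots,a_r)$. In view of Step 2 and~\eqref{eq:corner}, part (b) follows from
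\begin{equation}\label{eq:decay}
F(s,a,\dots,a)\le\frac as\,F(a,\dots,a)\qquad(s\ge a).
\end{equation}
Put $\theta=(s-a)/(1-a)\ge0$. At the point $(s,a,\dots,a)$ we have $\beta\cdot w=(1-a)(1-\theta w_1)$, and
\[
K(\tau)=(1-a)^m(\tau-1+a)^{r-2}\,\EE\Big[(1-\theta w_1)_+^m\big((\tau-1)(1-a)+a\tau w_1\big)\Big].
\]
Inside the expectation, the first factor is nonincreasing in $w_1$. The second is nondecreasing in $w_1$ and does not depend on $s$. Chebyshev's association inequality, followed by integration in $\tau$, therefore gives
\[
F(s,a,\dots,a)\le\EE\big[(1-\theta w_1)_+^m\big]\,F(a,\dots,a).
\]
Let $\gamma\sim\mathrm{Gamma}(r,1)$ be independent of $w$. Then $\EE\gamma=r$, and $\gamma w_1$ is a standard exponential variable. By Jensen's inequality,
\[
\EE(1-\theta w_1)_+^m\le\EE e^{-m\theta w_1}\le\EE e^{-m\theta\gamma w_1/r}=\frac1{1+m\theta/r}.
\]
The hypothesis $a\ge r/n$ says that $m/r\ge(1-a)/a$. Hence $1+m\theta/r\ge s/a$, which proves~\eqref{eq:decay}.
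\end{proof}

\subsection{Extremal concentration behavior}

\begin{theorem}[Extremality of Scalar Matrices]\label{thm:main}
Let $1\le r<d$ and $\sqrt{r/d}\le t<1$. Let $E$ be an isotropic $d\times d$ matrix with $\operatorname{rank}E\le r$ and $\|E\|\le1$ almost surely. Then, for every $A\in\CC^{d\times d}$ and $\epsilon>0$,
\begin{equation}\label{eq:main}
\EE N_{t\epsilon}(A,\epsilon E)\le\frac{\EE\|E\|_F^2}{r}\,\cB_{d,r}(t)\le\cB_{d,r}(t),
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. Equality holds throughout when $A$ is scalar and $E$ is given by rank-$r$ sampling. In particular, for $d^{-1/2}\le t<1$,
\begin{equation}\label{eq:rankone}
\max_{A\in\CC^{d\times d}}\PP\big(\sigma(A+\epsilon uv^\dagger)\not\subset\sigma_{t\epsilon}(A)\big)=(1-t^2)^{d-1}.
\end{equation}
\end{theorem}

\begin{proof}
Take $\epsilon=1$. After conditioning on its singular values, we may write $E=UCV^\dagger$. Here $U,V$ are as in rank-$r$ sampling, and $C$ is a fixed diagonal $r\times r$ matrix with entries in $[0,1]$. By lower semicontinuity of $N_t$ and Fatou's lemma, it suffices to treat invertible $C$.

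Let $x\in(0,t^{-2})^d$. Denote by $\mu(x)\in(0,t^{-2})^r$ the ordered eigenvalues of $CV^\dagger\diag(x)VC$. Given $V$, take a singular value decomposition $CV^\dagger D_x=WD_{\mu(x)}Y^\dagger$, where $W$ is unitary and $Y$ is $d\times r$ with orthonormal columns. Then
\[
\det(I_d-D_xE)=\det(I_r-CV^\dagger D_xU)=\det(I_r-D_{\mu(x)}Y^\dagger UW).
\]
Conditionally on $V$, the matrix $Y^\dagger UW$ has the law of $T_{d,r}$. Thus $\Psi_E(x)=\EE\,\Phi(\mu(x))$, where $\Phi$ is taken with $n=d$.

Suppose that $x_j\le x_j'<t^{-2}$ for all $j$. By Weyl's monotonicity theorem, $\mu(x)\le\mu(x')$ coordinatewise. Lemma~\ref{lem:slopes}(b) gives
\begin{align*}
\Psi_E(x')-\Psi_E(x)&\le\frac{t^2\cB_{d,r}(t)}r\,\EE\tr\big(CV^\dagger\diag(x'-x)VC\big)\\
&=\frac{\cB_{d,r}(t)\|C\|_F^2}{rd}\sum_jt^2(x_j'-x_j).
\end{align*}
Since $t^2(x'_j-x_j)\le1-x_j/x_j'\le\log(x_j'/x_j)$, condition~\eqref{eq:slope} holds with $c=\cB_{d,r}(t)\|C\|_F^2/(rd)$. Lemma~\ref{lem:count} and an average over $C$ prove~\eqref{eq:main}.

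The nonzero eigenvalues of $UV^\dagger$ are those of $V^\dagger U$, which has the law of $T_{d,r}$. Equality for scalar $A$ therefore follows from~\eqref{eq:scalarcount}. Finally, Markov's inequality gives the upper bound in~\eqref{eq:rankone}. It is attained at scalar $A$, where the count is $0$ or $1$.
\end{proof}

Some lower restriction on $t$ is necessary. If $A$ is diagonal with distinct entries, then $A$ and $A+uv^\dagger$ almost surely have no common eigenvalue. Hence $\EE N_t(A,uv^\dagger)\to d$ as $t\to0$, whereas $\cB_{d,1}(t)\le1$. We do not claim that the threshold $\sqrt{r/d}$ is the smallest possible.

\section{The singular extreme: Jordan blocks}\label{sec:singular}

In this section $d\ge2$, and $u,v$ are the unit vectors of rank-$1$ sampling.

\subsection{Direct sums of Jordan blocks}

The following computation uses the classical Lidskii scaling~\cite{MBO}.

\begin{lemma}\label{lem:jordan}
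Let $d=kq$, and let $J$ be the direct sum of $k$ nilpotent Jordan blocks of size $q$. Almost surely,
\[
\lim_{M\to\infty}\Lambda(MJ,\epsilon uv^\dagger)=\epsilon|v^\dagger J^{q-1}u| .
\]
The limit has the law of $\epsilon|\sum_{j=1}^k\bar v_ju_j|$, whose root mean square is $\epsilon\sqrt k/d$.
\end{lemma}

\begin{proof}
For $z=M^{1-1/q}\zeta\ne0$,
\[
(zI-MJ)^{-1}=\sum_{j=0}^{q-1}M^{(j+1)/q-1}\zeta^{-j-1}J^j .
\]
As $M\to\infty$, this converges to $\zeta^{-q}J^{q-1}$, locally uniformly in $\zeta\ne0$. By the matrix determinant lemma, the nonzero eigenvalues of $MJ+\epsilon uv^\dagger$ correspond to the nonzero roots of
\[
\zeta^q-\epsilon\sum_{j=0}^{q-1}M^{(j+1)/q-1}(v^\dagger J^ju)\,\zeta^{q-1-j}.
\]
The roots converge to the $q$-th roots of $\epsilon v^\dagger J^{q-1}u$, which is almost surely nonzero. Since $\|J^{q-1}\|=1$, the reciprocal of the resolvent norm at each of these eigenvalues tends to $\epsilon|v^\dagger J^{q-1}u|$. Any remaining eigenvalues are zero and have level zero. The statement about the law follows by permuting the coordinates of $u$ and $v$ separately.
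\end{proof}

The case $k=d$ is the zero matrix, and $k=1$ is a single Jordan block.

\subsection{A lower bound for every matrix}

The next proof adapts the harmonic measure argument behind L\"owner's lemma. Rotating the perturbation turns the probability of a small attained level into the size of a set of omitted values.

\begin{theorem}[Extremality of Jordan Blocks]\label{thm:floor}
For all $d\ge2$, $\epsilon>0$ and $t>0$,
\[
\inf_{A\in\CC^{d\times d}}\PP\big(\Lambda(A,\epsilon uv^\dagger)>t\epsilon\big)=\PP\big(|u_1v_1|>t\big).
\]
The infimum is approached by $A=MJ$ as $M\to\infty$, where $J$ is the nilpotent Jordan block of size $d$.
\end{theorem}

\begin{proof}
The law of $|u_1v_1|$ has no atoms, so Lemma~\ref{lem:jordan} with $k=1$ gives the stated limit. It remains to prove the lower bound for a fixed $A$, with $\epsilon=1$.

Let $\Omega$ be the component containing $\infty$ of the complement of $\sigma_t(A)$ in the Riemann sphere. Its complement contains a disc, and $\|R(z)\|=1/t$ on $\partial\Omega$. Let $\omega$ be the harmonic measure of $\Omega$ at $\infty$. Neither $\Omega$ nor $\omega$ is random.

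Put $\varphi(z)=v^\dagger R(z)u$. This function is holomorphic near $\overline\Omega$, vanishes at $\infty$, and is almost surely nonconstant. Thus $\varphi(\Omega)$ is open, and
\[
\Gamma=\{\zeta:|\zeta|=1\}\setminus\varphi(\Omega)
\]
is closed. Write $|\Gamma|$ for its normalized arc length. A finite point $z\in\Omega$ is an eigenvalue of $A+e^{-i\theta}uv^\dagger$ exactly when $\varphi(z)=e^{i\theta}$. Hence $\Lambda(A,e^{-i\theta}uv^\dagger)\le t$ implies $e^{i\theta}\in\Gamma$. The rotation does not change the law of the perturbation, so averaging over $\theta$ gives
\begin{equation}\label{eq:omit}
\PP\big(\Lambda(A,uv^\dagger)\le t\big)\le\EE|\Gamma| .
\end{equation}

Define $\psi$ on $\CC\setminus\Gamma$ as the Poisson integral of $\mathbf 1_\Gamma$ in the open unit disc, and as zero elsewhere. It is continuous because $\Gamma$ is closed, and it satisfies $0\le\psi\le1$ and $\psi(0)=|\Gamma|$. It is harmonic off the unit circle and vanishes on the part of the circle in its domain, so it is subharmonic. Therefore $\psi\circ\varphi$ is subharmonic on $\Omega$. It vanishes near every boundary point where $|\varphi|>1$, and Lemma~\ref{lem:pot}(d) yields
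\begin{equation}\label{eq:lowner}
|\Gamma|=\psi(\varphi(\infty))\le\omega\{z\in\partial\Omega:|\varphi(z)|\le1\}.
\end{equation}

Fix $z\in\partial\Omega$, and let $e$ be a unit left singular vector of $R(z)$ for its largest singular value $1/t$. Given $v$, the variable $|\varphi(z)|$ has the law of $\|R(z)^\dagger v\|\,|u_1|$. Moreover, $\|R(z)^\dagger v\|\ge|e^\dagger v|/t$. It follows that
\[
\PP(|\varphi(z)|\le1)\le\PP(|u_1v_1|\le t).
\]
Integrate this against $\omega$ and combine it with~\eqref{eq:omit} and~\eqref{eq:lowner}. We obtain $\PP(\Lambda(A,uv^\dagger)\le t)\le\PP(|u_1v_1|\le t)$, as required.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:floor} prove~\eqref{eq:sandwich}. For an explicit form, note that $\PP(|u_1v_1|\le s)\le2\PP(|u_1|^2\le s)\le2ds$. Thus, for every $A$ and every $0<\alpha\le1/e$, with probability at least $1-2\alpha$,
\[
\frac{\alpha\epsilon}{2d}<\Lambda(A,\epsilon uv^\dagger)\le\epsilon\sqrt{\frac{\log(1/\alpha)}{d-1}} .
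\]

\section{Applications to sampling algorithms}\label{sec:appl}

\subsection{The optimal radius for normal matrices}

\begin{corollary}\label{cor:normal}
Let $d\ge2$, $\epsilon>0$ and $0<\alpha\le1/e$. Consider the radii $\delta$ such that, for every normal $A\in\CC^{d\times d}$, all eigenvalues of $A+\epsilon uv^\dagger$ lie within distance $\delta$ of $\sigma(A)$ with probability at least $1-\alpha$. The smallest such radius is
\[
\delta_d=\epsilon\sqrt{1-\alpha^{1/(d-1)}} .
\]
For fixed $\alpha$, it is asymptotic to $\epsilon\sqrt{\log(1/\alpha)/d}$.
\end{corollary}

\begin{proof}
For normal $A$, the set $\sigma_\delta(A)$ is the closed $\delta$-neighborhood of $\sigma(A)$. Since $\alpha\le1/e\le(1-1/d)^{d-1}$, we have $\delta_d/\epsilon\ge d^{-1/2}$. So~\eqref{eq:rankone} shows that $\delta_d$ suffices. For $A=0$, every smaller radius fails.
\end{proof}

For comparison, \cite[Theorem 3.3]{GS} takes $\alpha=\epsilon$ and states a radius of order $\epsilon\log(1/\alpha)/\sqrt d$. The argument there applies a fixed-point tail bound at a maximizer that depends on $u$ and $v$, a step that needs a uniform estimate. Corollary~\ref{cor:normal} confirms the order $d^{-1/2}$ by a different route, and gives the exact dependence on $\alpha$ and $d$.

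\subsection{A lower bound on the number of samples}

\begin{corollary}\label{cor:samples}
Let $1\le r<d$, $\sqrt{r/d}\le t<1$, $\epsilon>0$ and $A\in\CC^{d\times d}$. Let $E_1,\dots,E_L$ be isotropic matrices of rank at most $r$ and norm at most one, not necessarily independent. Suppose that, with probability at least $1/2$, some $A+\epsilon E_i$ has an eigenvalue outside $\sigma_{t\epsilon}(A)$. Then
\[
L\ge\frac1{2\cB_{d,r}(t)}\ge\frac{e^{(t\sqrt d-\sqrt r)^2}}{2r}.
\]
For scalar $A$, a total of $\lceil1/\cB_{d,r}(t)\rceil$ independent rank-$r$ samples suffices.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and a union bound, the probability in question is at most $L\cB_{d,r}(t)$. The second inequality is~\eqref{eq:chernoff}. For scalar $A$ and independent rank-$r$ samples, the independence in Lemma~\ref{lem:moduli} bounds the failure probability by $e^{-L\cB_{d,r}(t)}$.
\end{proof}

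Every point of $\sigma_{t\epsilon}(A)$ is at distance at least $(1-t)\epsilon$ from $\partial\sigma_\epsilon(A)$. The same lower bound therefore applies to producing a single eigenvalue closer than this to the boundary. For example, the larger experiments in~\cite{GS} use $1000$ rank-$1$ samples in dimension $1000$. Whatever the matrix, with probability above $0.99$ such a plot lies entirely inside $\sigma_{0.11\epsilon}(A)$.

\subsection{Full-rank sampling}

\begin{theorem}[Ginibre Perturbations]\label{thm:ginibre}
Let $G$ be a $d\times d$ Ginibre matrix. For every $A\in\CC^{d\times d}$ and every $\eta>0$,
\[
\EE N_\eta(A,G)\le\EE N_\eta(0,G)=e^{-\eta^2}\sum_{j=0}^{d-1}(d-j)\frac{\eta^{2j}}{j!}.
\]
\end{theorem}

\begin{proof}
Let $n>\max(d,\eta^2)$ and $t=\eta/\sqrt n$. By Lemma~\ref{lem:slopes}(a), the matrix $T_{n,d}$ satisfies~\eqref{eq:slope} with $c=\cB_{n,d}(t)/d$. Lemma~\ref{lem:count}, applied to $A/\sqrt n$, gives
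\[
\EE N_\eta(A,\sqrt n\,T_{n,d})\le\cB_{n,d}(\eta/\sqrt n).
\]
As $n\to\infty$, the right side tends to $\cG_d(\eta)$, and $\sqrt n\,T_{n,d}$ tends to $G$ in law. Lower semicontinuity of $N_\eta$ completes the proof.
\end{proof}

The normalized scheme needs a further argument, because the factor $1/\|G\|$ is random.

\begin{corollary}\label{cor:full}
For each $t\in(1/2,1)$ there are constants $C_t,c_t>0$ such that, for all $d$, all $A\in\CC^{d\times d}$ and all $\epsilon>0$,
\[
\PP\big(\Lambda(A,\epsilon G/\|G\|)>t\epsilon\big)\le C_te^{-c_td}.
\]
The constant $1/2$ cannot be lowered.
\end{corollary}

\begin{proof}
Let $\nu_E(x)$ be the expected number of eigenvalues of $D_xE$ of modulus greater than one. For bounded isotropic $E$, formula~\eqref{eq:jensen} shows that $\nu_E(x)$ is the left derivative at $\tau=0$ of the convex function $\tau\mapsto\Psi_E(e^\tau x)$. If all $x_j\le\eta^{-2}$, then Lemma~\ref{lem:slopes}(a) gives $\nu_{T_{n,d}}(nx)\le\cB_{n,d}(\eta/\sqrt n)$ for large $n$. Passing to the limit as above, we get $\nu_G(x)\le\cG_d(\eta)$.

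Now let $E=G/\|G\|$ and fix $\rho\in(1/t,2)$. Splitting according to whether $\|G\|<\rho\sqrt d$, we obtain for $x\in(0,t^{-2})^d$
\[
\nu_E(x)\le d\,\PP(\|G\|<\rho\sqrt d)+\nu_G\Big(\frac{x}{\rho^2d}\Big)\le d\,\PP(\|G\|<\rho\sqrt d)+d\,e^{-(t\rho-1)^2d}=:c .
\]
Suppose that $x_j\le x'_j<t^{-2}$ for all $j$, and put $\tau=\sum_j\log(x_j'/x_j)$. Then $e^{-\tau}x'\le x$ coordinatewise, so monotonicity and convexity give
\[
\Psi_E(x')-\Psi_E(x)\le\Psi_E(x')-\Psi_E(e^{-\tau}x')\le\tau\nu_E(x')\le c\tau .
\]
By Lemma~\ref{lem:count}, the probability in question is at most $cd$. This is exponentially small in $d$, by Gaussian concentration and the classical limit $\EE\|G\|/\sqrt d\to2$.

For $A=0$, the attained level is $\epsilon$ times the spectral radius of $G$ divided by $\|G\|$. By Lemma~\ref{lem:moduli} and the same facts about $\|G\|$, it tends to $\epsilon/2$ in probability.
\end{proof}

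The level $\epsilon/2$ is what the asymptotic results of~\cite{BC} suggest for sequences of matrices satisfying their hypotheses. The new features here are the exact comparison in Theorem~\ref{thm:ginibre} and the uniformity over all $A$.

\section{Conclusion and future work}\label{sec:concl}

When concentration is measured by pseudospectral level, the regular and singular examples of Gai and Shi are the two extremes of rank-$1$ sampling, at scales $\epsilon/\sqrt d$ and $\epsilon/d$. For isotropic sampling of rank at most $r<d$ and norm at most $\epsilon$, the expected number of eigenvalues beyond a level $t\epsilon\ge\epsilon\sqrt{r/d}$ is largest for scalar matrices under rank-$r$ sampling. If $r=o(d)$, passing a fixed fraction of the nominal level therefore takes exponentially many samples, whatever the matrix.

Three questions remain open. The first is to find the maximum of $\EE N_{t\epsilon}$ when $t<\sqrt{r/d}$. The second is whether Theorem~\ref{thm:floor} extends to every isotropic $E$, with $|E_{11}|$ in place of $|u_1v_1|$. The third concerns real perturbations, to which our proofs do not apply because they average over complex phases.

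\appendix
\section{Proof of Lemma~\ref{lem:formula}}\label{app}

The proof is a Kac--Rice computation for a random null vector. A related exact formula, for the eigenvalue density of a Haar unitary matrix times a fixed matrix, is due to Wei and Fyodorov~\cite{WF}.

For $r=1$, both sides of~\eqref{eq:formula} equal $(1-a_1)_+^{n-1}$. Assume that $k=r-1\ge1$, and fix $a_2,\dots,a_r$. The left side is monotone in $a_1$ and the right side is continuous. It therefore suffices to treat those $a_1$ with $\PP(|S|^2=a_1)=0$, which excludes only countably many values.

We use the following standard fact. For $j<l$, the first $j$ coordinates of a uniform unit vector in $\CC^l$ have density
\begin{equation}\label{eq:sphere}
\frac{(l-1)!}{\pi^j(l-j-1)!}\,(1-\|y\|^2)^{l-j-1}\qquad\text{on the unit ball of }\CC^j .
\end{equation}

\subsection*{Step 1: A second moment identity}

Let $M_0$ be a $k\times k$ matrix, let $M_1$ be a $k\times(n-1)$ matrix, and let $H$ be a Haar $(n-1)\times k$ matrix with orthonormal columns. We need the following form of an identity of Fyodorov and Khoruzhenko~\cite[Theorem 1]{FK}:
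\begin{equation}\label{eq:FK}
\EE|\det(M_0-M_1H)|^2=n\int_1^\infty\det\big(M_0M_0^\dagger+(\tau-1)M_1M_1^\dagger\big)\frac{d\tau}{\tau^{n+1}}.
\end{equation}
To verify it, write $M_0-M_1H=[M_0\ \ M_1]\binom{I}{-H}$ and apply the Cauchy--Binet formula. A maximal minor of $[M_0\ \ M_1]$ that uses $j$ columns of $M_1$ is multiplied, up to sign, by a $j\times j$ minor of $H$. Different terms involve different minors of $H$. These minors are orthogonal in $L^2$, by invariance under row and column phases. Each $j\times j$ minor has second moment
\[
\binom{n-1}j^{-1}=n\int_1^\infty(\tau-1)^j\tau^{-n-1}\,d\tau .
\]
Applying Cauchy--Binet to the determinant on the right of~\eqref{eq:FK} gives the same sum.

\subsection*{Step 2: Averaging over the null vector}

Let $T$ be the upper-left block of the Haar unitary matrix $W$ of size $n$, and let $Z=\diag(\sqrt{a_1},\dots,\sqrt{a_r})$. A subscript ``$-$'' will select rows $2,\dots,r$ of a matrix or vector. Put $B=(Z-T)_-$.

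Almost surely $B$ has rank $k$, and its kernel is spanned by $(1,(Z'-T_{22})^{-1}T_{21})$. Let $\xi_B$ be the normalization of this vector, and define
\[
\chi(\xi)=\mathbf 1\{|(T\xi)_1|^2>a_1|\xi_1|^2\}.
\]
Since $(T\xi_B)_1=S\,(\xi_B)_1$, we have $F=\EE\chi(\xi_B)$. By our choice of $a_1$, the function $\chi$ is almost surely constant near the circle $\{e^{i\theta}\xi_B\}$.

Let $\xi$ be a uniform unit vector in $\CC^r$, independent of $W$. By~\eqref{eq:sphere}, its projection onto $(\ker B)^\perp$ is uniform in the unit ball of that space. Hence
\[
\delta^{-2k}\det(BB^\dagger)\,\PP\big(\|B\xi\|\le\delta\mid W\big)\le1,
\]
with equality once $\delta\le s_k(B)$. As $\delta\to0$, the set of unit vectors with $\|B\xi\|\le\delta$ shrinks to the circle above. Dominated convergence gives
\begin{equation}\label{eq:KR}
F=\lim_{\delta\to0}\delta^{-2k}\,\EE\big[\chi(\xi)\det(BB^\dagger)\,\mathbf 1\{\|B\xi\|\le\delta\}\big].
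\end{equation}

\subsection*{Step 3: Evaluating the limit}

Now condition on $\xi$ instead. Put $w_j=|\xi_j|^2$, $b=(Z\xi)_-$ and $y=W\binom\xi0$. The vector $y$ is uniform on the unit sphere of $\CC^n$. We have $B\xi=b-y_-$ and $\chi(\xi)=\mathbf 1\{|y_1|^2>a_1w_1\}$. Integrating out $y_1$ in~\eqref{eq:sphere} shows that the measure $\PP(y_-\in\cdot\,,\ \chi(\xi)=1\mid\xi)$ has density
\begin{equation}\label{eq:density}
\frac{(n-1)!}{\pi^km!}\big(1-a_1w_1-\|y_-\|^2\big)_+^m .
\end{equation}
At $y_-=b$, the last factor equals $(\beta\cdot w)_+^m$.

Let the columns of $\Xi$ be an orthonormal basis of $\xi^\perp\subset\CC^r$. Then $BB^\dagger=(B\Xi)(B\Xi)^\dagger+(B\xi)(B\xi)^\dagger$. Since $B$ is bounded,
\[
\det(BB^\dagger)=|\det(B\Xi)|^2+O(\delta^2)\qquad\text{when }\|B\xi\|\le\delta .
\]
The error contributes $O(\delta^2)$ to~\eqref{eq:KR}, because $y_-$ has a bounded density.

Let the columns of $Y$ be an orthonormal basis of $y^\perp\subset\CC^n$. Given $y$, we can write $W\binom\Xi0=YH$ with $H$ as in Step 1. Thus $B\Xi=M_0-M_1H$, where $M_0=Z_-\Xi$ and $M_1=Y_-$ satisfy
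\[
M_0M_0^\dagger=Z'^2-bb^\dagger,\qquad M_1M_1^\dagger=I-y_-y_-^\dagger .
\]
By~\eqref{eq:FK}, the conditional mean of $|\det(B\Xi)|^2$ depends on $y$ only through $y_-$, and does so continuously. At $y_-=b$, the determinant under the integral in~\eqref{eq:FK} is
\begin{align}
\det\big(\diag(\tau-\beta_j)_{j\ge2}-\tau bb^\dagger\big)
&=\Big(1-\tau\sum_{j\ge2}\frac{a_jw_j}{\tau-\beta_j}\Big)\prod_{j\ge2}(\tau-\beta_j)\notag\\
&=\Big(w_1+(\tau-1)\sum_{j\ge2}\frac{\beta_jw_j}{\tau-\beta_j}\Big)\prod_{j\ge2}(\tau-\beta_j),\label{eq:det}
\end{align}
where the second line uses $\sum_jw_j=1$.

The ball $\{\|y_--b\|\le\delta\}$ has volume $\pi^k\delta^{2k}/k!$. By~\eqref{eq:FK} and~\eqref{eq:density}, the expression in~\eqref{eq:KR}, conditioned on $\xi$, therefore converges to
\[
n\binom{n-1}{k}(\beta\cdot w)_+^m\int_1^\infty\det\big(\diag(\tau-\beta_j)_{j\ge2}-\tau bb^\dagger\big)\frac{d\tau}{\tau^{n+1}} .
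\]
The conditioned expressions are bounded uniformly in $\xi$ and $\delta$, so we may average the limit over $\xi$. The vector $w$ is uniform on the simplex, and substituting~\eqref{eq:det} gives~\eqref{eq:formula}. \qed

\end{document}
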